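# Noisy estimation of simultaneously structured models: Thresholding beats every tractable convex relaxation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sums of norms are suboptimal for denoising matrices that are both sparse and low rank. We ask whether some other tractable convex regularizer is optimal whenever a polynomial time estimator is. The answer is negative, by a polynomial factor. For rectangular clusters in an $n\times n$ matrix, thresholding attains the minimax risk, uniformly over the signal-to-noise ratio, in a regime where every polynomial time convex regularizer loses a factor $n^{1/4-o(1)}$. This result assumes the planted clique conjecture. It extends to all polynomial time estimators whose Lipschitz constant is below a power of $n$, and we determine that power. For the full class of rank $r$ matrices supported on a $k\times k$ block, we prove an unconditional bound: no regularizer with a polynomial size semidefinite representation has risk below $\min\{k^2,rn\}$, up to logarithms. Two-step thresholding has risk $O(kr+k\sqrt{n\log n})$, which can be both minimax optimal and smaller by a factor $n^{1/4-o(1)}$.**

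***Index Terms*— simultaneously structured, low rank and sparse, denoising, convex relaxation, planted clique, extended formulations**

## I. Introduction

A matrix that is both sparse and low rank has far fewer degrees of freedom than either property alone suggests. To estimate such a signal from $y=x_0+z$, where $z$ is Gaussian noise, it is common to choose a convex regularizer $f$ and solve

$$\hat x_\lambda(y)=\arg\min_x\ \tfrac12\|y-x\|^2+\lambda f(x).\tag{I.1}$$

Oymak, Jalali, Fazel and Hassibi [1] showed that a weighted sum of the $\ell_1$ and nuclear norms does little better than the better of the two. They also showed that nonconvex thresholding does much better for rank one matrices at high signal-to-noise ratio (SNR).

This leaves room for two explanations that do not involve convexity. The penalties may be badly chosen, since certain intractable atomic norms do attain the statistical rate [4], [5]. Or the problem may be hard for every efficient method once all SNRs are considered, as planted clique reductions indicate in the rank one case [7], [8]. We therefore ask:

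*If a model can be estimated optimally in polynomial time, uniformly over the SNR, can a tractable convex regularizer do the same?*

We show that it cannot in general, for two basic sparse and low rank models. The table gives worst case risks, up to factors $n^{o(1)}$, at the parameters where our gaps are largest.

| Model | Minimax | Thresholding | Best tractable convex program |
|---|---|---|---|
| Clusters of size $n^{1/2}\times n^{3/4}$ | $n^{3/4}$ | $n^{3/4}$ | $n$ (all polynomial time regularizers, assuming planted clique) |
| Rank $n^{1/2}$ on an $n^{3/4}\times n^{3/4}$ block | $n^{5/4}$ | $n^{5/4}$ | $n^{3/2}$ (all polynomial size semidefinite regularizers, unconditionally) |

Estimation is easy in both cases, so the lower bounds need another source. A convex program must also respond to inputs in which a signal is present but the statistics used by thresholding have been erased. We construct such inputs and show that they resemble pure noise.

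- Section III proves two lower bounds for *abstract* signals, one for Lipschitz estimators and one for semidefinite regularizers.
- Section IV constructs the inputs for *sparse and low rank matrices*. It contains the main results, Theorems 4.1 and 4.2.
- Section V analyzes thresholding at every SNR and combines the bounds.

Section VI discusses what remains open.

## II. Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Signals lie in $\mathbb R^N$, with $N=n^2$ for matrices. The noise $z$, or $Z$, is standard Gaussian. For a scalar, vector or matrix valued function $F$, put $\|F\|_s=(\mathbb E\|F(z)\|^s)^{1/s}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We use standard Gaussian and matrix concentration inequalities [24] freely.

### A. Simultaneous structures

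**Definition 2.1 (Models):** The *cluster model* is
$$\mathcal C(k,q)=\{\mathbf 1_S\mathbf 1_{S'}^T/\sqrt{kq}:\ S,S'\subset[n],\ |S|=k,\ |S'|=q\}.$$
The *sparse and low rank (S&L) model* $\mathcal M(k,r)$, for $1\le r\le k\le n$, consists of the $n\times n$ matrices of rank at most $r$ whose nonzero entries lie in some $k\times k$ submatrix.

### B. The Denoising Problem

The mean squared error (MSE) of an estimator $\hat x$ at $x_0$ is $\mathbb E\|\hat x(x_0+z)-x_0\|^2$. Following [1], we take the worst case over the SNR $\gamma$.

**Definition 2.2 (MSE risk):** The risk of $\hat x$ on a model $\Sigma$ is the supremum of its MSE at $\gamma x$ over $x\in\Sigma$ and $\gamma>0$.

Regularizers are proper, closed and convex. The map (I.1) is then *nonexpansive*, meaning 1-Lipschitz.

**Definition 2.3 (Tractability):** A Lipschitz estimator runs in *polynomial time* if it can be evaluated at rational inputs, to within distance $1/2$, in polynomial time. A set has *semidefinite size* at most $R$ if it equals $\{x:\exists u,\ M(x,u)\succeq0\}$ for an affine map $M$ into symmetric $R\times R$ matrices. The semidefinite size of a regularizer is that of its epigraph.

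Our Lipschitz constants are polynomial in $n$, so rounding the input is harmless. We describe reductions with exact Gaussian variables and allow evaluation error 1.

**Planted clique conjecture.** Fix $a>0$ and let $\omega\le n^{1/2-a}$. No randomized polynomial time test distinguishes $G(n,1/2)$ from the same graph with a uniformly placed $\omega$-clique, with error probabilities summing to at most $1/2$ for all large $n$.

• **Known results:** Lower bounds for particular combinations of norms appear in [1]–[3]. Chandrasekaran and Jordan [6] studied the tradeoff between the cost of a relaxation and its risk. Row sums were used to locate clusters in [11]. Yang, Ma and Buja [12] obtained nearly optimal S&L denoising under a lower bound on the signal strength.

Moitra, Perry and Wein [13] used the robustness of semidefinite programs to show that they miss the threshold in community detection. Computational costs of robustness appear in [10], [14], [15]. Quiet planting gives evidence of constant factor barriers to certification in [16], [17]. Lower bounds for general semidefinite programs originate in [18] and were recently made exponential in [19], [20].

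• **In this work**, the gaps are polynomial, the noise is purely Gaussian, and the regularizer is arbitrary within its computational class. The comparison is with an estimator that is both efficient and minimax optimal.

## III. Bounds on MSE

### A. Lower bound for Lipschitz estimators

Let $\Sigma$ be a set of unit vectors and put $c_0=10^{-3}$. Consider the hypotheses
$$H_0:\ y=z,\qquad H_1:\ y=z+h(x+\Delta),\tag{III.1}$$
where $(x,\Delta)$ is independent of $z$, $x\in\Sigma$, and $\mathbb E\|\Delta\|\le\beta\le c_0$.

**Theorem 3.1 (Stable estimators give tests):** In each case below, one evaluation of $\hat x$ to accuracy 1 gives a test for (III.1) with total error at most $1/4$.

(a) $h=\sqrt2\gamma$ with $\gamma\ge1/c_0$, and $\hat x$ is $(c_0/\beta)$-Lipschitz with MSE at most $c_0^2\gamma^2$ on $\gamma\Sigma$.

(b) $\gamma\ge h\ge1/c_0$, and $\hat x$ is nonexpansive with MSE at most $c_0^2h^2$ on $\gamma\Sigma$. In addition, we can sample $x_1\in\Sigma$ with $\mathbb E|\langle x_1,x\rangle|\le c_0$ for every $x\in\Sigma$.

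*Proof:* (a) Draw an independent Gaussian $z'$ and set $y_\pm=(y\pm z')/\sqrt2$. The noise terms of $y_+$ and $y_-$ are independent standard Gaussians. Let $v$ be the computed value of $\hat x(y_+)$. Reject $H_0$ if $\langle v,y_-\rangle>\gamma\|v\|/6$. Under $H_0$ this has probability at most $e^{-\gamma^2/72}$.

Under $H_1$, we have $\mathbb E\|v/\gamma-x\|\le3c_0$. The three contributions come from the MSE, the perturbation $\gamma\Delta$ and the evaluation error. With probability at least $1-16c_0$, both $\|v/\gamma-x\|$ and $\|\Delta\|$ are at most $1/4$. In that case
$$\frac{\langle v,\gamma(x+\Delta)\rangle}{\|v\|}\ge\gamma\,\frac{7/16}{5/4}\ge\frac\gamma3,$$
and the test fails with conditional probability at most $e^{-\gamma^2/72}$.

(b) Let $v$ be the computed value of $\hat x(\gamma x_1+y)$. Reject if $\|v-\gamma x_1\|>h/14$. Under $H_0$ this statistic has mean at most $2c_0h$, so the error is at most $28c_0$.

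Under $H_1$, put $e=\hat x(\gamma x+z)-\gamma x$. Nonexpansiveness at the inputs $\gamma x_1+y$ and $\gamma x+z$ gives
$$\|v-\gamma x_1\|\ge\|\gamma(x-x_1)\|-\|\gamma(x-x_1)-hx\|-\big(h\|\Delta\|+\|e\|+1\big).$$
Suppose $|\langle x,x_1\rangle|\le1/4$. The squares of the first two norms on the right differ by $2\gamma h(1-\langle x,x_1\rangle)-h^2\ge\gamma h/2$, and their sum is at most $3.2\gamma$. Their difference is therefore at least $h/7$. The term in parentheses has mean at most $3c_0h$. By Markov's inequality, the error is at most $4c_0+42c_0$. ∎

**Interpretation:** A stable estimator cannot ignore a signal because a small perturbation $\Delta$ has been added to it. If some $\Delta$ makes the signal hard to detect, stable estimation is hard as well.

### B. Lower bound for semidefinite regularizers

For an unconditional bound, we replace hardness of testing by a condition on polynomials.

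**Definition 3.1 (Quiet planting):** Let $\pi$ be a distribution on unit vectors and let $\kappa\ge1$. A $(\kappa,D)$-quiet planting of $\pi$ with strength $h$ is a random pair $(x,y)$ such that $x\sim\pi$, $\mathbb E[\langle y,x\rangle\mid x]\ge h$, and
$$(\mathbb E\,p(y)^2)^{1/2}\le N\kappa^d\|p\|_2\tag{III.2}$$
for every polynomial $p$ of degree $d\le D$.

The vector $y$ need not be a signal plus independent noise.

**Theorem 3.2 (General semidefinite lower bound):** Let $L=\lceil C\log(NR)\rceil$. Suppose $\pi$ has a $(\kappa,8L^3)$-quiet planting with strength $h\le\sqrt N$, and that
$$\delta:=\frac{ch}{\kappa L}\ge\sqrt{\log N}.$$
Let $f$ have semidefinite size at most $R$, and let $\gamma\ge\sqrt N$. For independent $x_0\sim\pi$ and $z$, with probability at least $1-C/N$,
$$\inf_{\lambda>0}\|\hat x_\lambda(\gamma x_0+z)-\gamma x_0\|\ge\delta.$$

Thus $f$ may depend on the SNR, and $\lambda$ may depend on both the data and the true signal.

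The proof uses the Gaussian noise operator $T_\rho F(y)=\mathbb EF(\rho y+\sqrt{1-\rho^2}z)$, which multiplies the Hermite component of degree $d$ by $\rho^d$. Hypercontractivity [23] states that $\|T_\rho F\|_{s'}\le\|F\|_s$ when $1<s\le s'$ and $\rho^2\le(s-1)/(s'-1)$. This also holds for matrix valued $F$, because $\|T_\rho F\|\le T_\rho\|F\|$ pointwise.

The use of noise to approximate semidefinite factors comes from Kothari and Lin [19]; see also Pelleriti and Pokutta [20]. We prove the Gaussian form that we need.

**Lemma 3.3:** Let $A$ be a Borel map into $R\times R$ matrices with $0\preceq A\preceq I$. Let $L\ge1$ be an integer and $\tau=1/(2L)$. There is a matrix polynomial $Q$ of degree at most $8L^3$, positive semidefinite at every point, with
$$\|T_\tau(T_{1/e}A-Q)\|_2\le4R\,2^{-L/2}.$$

*Proof:* Put $J=2L^2$, $\rho=e^{-1/J}$ and $T=T_\rho$. Define $m(A)=\mathbb E\operatorname{tr}A$ and $H(A)=-\mathbb E\operatorname{tr}(A\log A)$. By concavity, $0\le H(A)\le m(A)\log(R/m(A))$.

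The matrix $A'=TA-(T\sqrt A)^2$ is a conditional variance, so $0\preceq A'\preceq I$. Let $y,y'$ be $\rho$-correlated standard Gaussians. The conditional mean minimizes squared error, so
$$m(A')\le\mathbb E\big\|\sqrt{A(y')}-\sqrt{TA(y)}\big\|^2\le H(TA)-H(A).\tag{III.3}$$
The second step uses $\|\sqrt A-\sqrt B\|^2\le\operatorname{tr}[A(\log A-\log B)-A+B]$. This follows from the scalar case by expanding in eigenbases of $A$ and $B$.

Start from $A_0=A$ and take $J$ steps, as follows.

- If $m(A_j)\le R2^{-L}$ or $H(TA_j)-H(A_j)>m(A_j)/2$, set $A_{j+1}=TA_j$. This preserves $m$.
- Otherwise set $A_{j+1}=A_j'$. By (III.3), this at least halves $m$.

While $m>R2^{-L}$ we have $H\le mL$, so there cannot be $2L$ consecutive steps of the first kind. Hence $m(A_J)\le R2^{-L}$, and there are at most $L$ steps of the second kind. Summing over those steps,
$$T_{1/e}A=A_J+\sum_jT^{J-j-1}(V_j^2),\qquad V_j=T\sqrt{A_j}.$$

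Let $P_j$ be the Hermite truncation of $V_j$ to degree $2JL=4L^3$. Set $E_j=V_j-P_j$ and $Q=\sum_jT^{J-j-1}(P_j^2)$. Then $Q$ has the required degree and is positive semidefinite everywhere.

Put $s=1+\tau^2$, so that $\rho\le1/(2s-1)$. Write $T=T_{\sqrt\rho}T_{\sqrt\rho}$. Using one factor for hypercontractivity and the other to damp high degrees,
$$\|E_j\|_{2s}\le\rho^{JL}\sqrt R=e^{-L}\sqrt R.$$
Since $\|V_j\|_{\rm op}\le1$, we have $\|V_j^2-P_j^2\|\le2\|E_j\|+\|E_j\|^2$. Also $\|A_J\|_2^2\le m(A_J)$. Therefore
$$\|T_{1/e}A-Q\|_s\le\sqrt R\,2^{-L/2}+3LRe^{-L}\le4R\,2^{-L/2}.$$
Finally, $\|T_\tau F\|_2\le\|F\|_s$ for every $F$. ∎

**Lemma 3.4:** Let $\pi$ and $L$ be as in Theorem 3.2. Let $K$ be a subset of the unit ball with semidefinite size $R'\le R+2N+2$ and $\pi(K)\ge1/N$. Then
$$w(K):=\mathbb E\sup_{x\in K}\langle z,x\rangle\ge\frac{h}{11\kappa L}-C\sqrt{\log N}.$$

*Proof:* Put $t=8\sqrt{\log N}$ and $b=w(K)+t$. Let $G$ be the set of $y$ with $\|y\|\le\sqrt N+t$ and $\sup_{x\in K}\langle y,x\rangle\le b$. Then $\mathbb P(z\notin G)\le2N^{-32}$, and $0\le b-\langle y,x\rangle\le C\sqrt N$ on $G\times K$.

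We factor this slack as in [21], [22]. Restrict the matrix inequality defining $K$ to the affine hull of its solutions and remove the common kernel. It is then strictly feasible. Semidefinite duality gives positive semidefinite $A(y),B(x)$ of order at most $R'+1$ with $b-\langle y,x\rangle=\operatorname{tr}(A(y)B(x))$ on $G\times K$. All sets involved are semialgebraic, so the factors can be chosen to be Borel.

Compress both factors to the span of the ranges of the $B(x)$. Some finite average of the $B(x)$ is then positive definite, so the $A(y)$ are bounded. Compress again to the span of the ranges of the $A(y)$. By a congruence, we may assume that $I$ maximizes the determinant over the closed convex hull of the $A(y)$. First order optimality gives $\operatorname{tr}A(y)\le R'+1$. Since $I$ lies in this hull, $\operatorname{tr}B(x)\le C\sqrt N$. Rescale, and set $A=0$ outside $G$. Then $0\preceq A\preceq I$, $\operatorname{tr}B\le CR'\sqrt N$, and
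$$\operatorname{tr}(A(y)B(x))=b-\langle y,x\rangle-b1_{G^c}(y)+\langle y1_{G^c}(y),x\rangle\tag{III.4}$$
for all $y\in\mathbb R^N$ and $x\in K$.

Put $\tau=1/(2L)$ and $\theta=\tau/(2\kappa)$. Let $\mathcal LF$ be the Hermite truncation of $T_\theta F$ to degree $8L^3$. Apply (III.2) entrywise to each Hermite component $F_d$. At the planted $y$, this gives
$$\mathbb E\|\mathcal LF(y)\|\le N\sum_d2^{-d}\tau^d\|F_d\|_2\le2N\|T_\tau F\|_2.\tag{III.5}$$

Apply $\mathcal LT_{1/e}$ to (III.4) in the variable $y$, and evaluate at the planted pair on the event $x\in K$. Let $Q$ be given by Lemma 3.3. Since $\mathcal LQ=T_\theta Q\succeq0$, we obtain
$$b-\frac\theta e\langle y,x\rangle\ge-\mathcal E,$$
where $\mathcal E\ge0$ bounds the contributions of $T_{1/e}A-Q$ and of the two terms involving $G^c$. By (III.5),
$$\mathbb E\,\mathcal E\le CN^{3/2}R'^{\,2}2^{-L/2}+CN^{3/2}N^{-8}\le C/N.$$
Take expectations on the event $x\in K$ and divide by $\pi(K)\ge1/N$. This gives $\theta h/e\le b+C$, and $\theta/e\ge1/(11\kappa L)$. ∎

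*Proof of Theorem 3.2:* Define $F(x)=\min\{f(v):\|v-\gamma x\|\le\delta\}$, and let $t_0=\inf\{t:\pi(F\le t)\ge1/N\}$. Then $F(x_0)\ge t_0$ with probability at least $1-1/N$. If $t_0=\infty$ we are done, since $f$ is finite at every estimate.

Otherwise let $K=\{x:\|x\|\le1,\ F(x)\le t_0\}$. A Euclidean norm constraint has size $N+1$, so Lemma 3.4 applies to $K$. With probability at least $1-C/N$, we have $F(x_0)\ge t_0$, $\|z\|\le2\gamma$, and
$$\sup_{x\in K}\langle z,x-x_0\rangle\ge\frac h{11\kappa L}-C\sqrt{\log N}>8\delta.\tag{III.6}$$
The last inequality holds when the constant in the definition of $\delta$ is small enough.

On this event, suppose some estimate $\hat x=\gamma x_0+e$ has $\|e\|\le\delta$. Then $f(\hat x)\ge t_0$. Given $x\in K$, choose $v$ with $\|v-\gamma x\|\le\delta$ and $f(v)\le t_0$. Optimality in (I.1) gives
$$\langle z-e,v-\hat x\rangle\le\lambda\big(f(v)-f(\hat x)\big)\le0.$$
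The vector $v-\hat x$ is within $2\delta$ of $\gamma(x-x_0)$, and $\delta\le\gamma$. Hence
$$\gamma\langle z,x-x_0\rangle\le2\delta\|z\|+\delta(2\gamma+2\delta)\le8\delta\gamma,$$
which contradicts (III.6). ∎

## IV. MSE of Simultaneously Sparse and Low Rank Matrices

### A. Lower bound on cluster MSE

Fix $0<\varepsilon<1/4$. To avoid rounding, let $k$ and $q$ be powers of two, with
$$\sqrt n\le k\le q,\qquad n^{1/2+\varepsilon}\le q\le n^{1-\varepsilon}.\tag{IV.1}$$
The parameters $k,q,\gamma$ are polynomial time computable functions of $n$. The estimator may depend on all of them.

**Theorem 4.1 (Cluster lower bound):** Assume the planted clique conjecture, (IV.1), and $\gamma\ge C$. No polynomial time estimator has property (a) for all large $n$, and none has property (b) for all large $n$.

(a) It is $c\sqrt{n/q}$-Lipschitz and has MSE at most $c\gamma^2$ on $\gamma\,\mathcal C(k,q)$, where $\gamma^2\le n^{1-\varepsilon}$.

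(b) It is nonexpansive and has MSE at most $c\min\{\gamma^2,n^{1-\varepsilon}\}$ on $\gamma\,\mathcal C(k,q)$.

Part (b) covers every program (I.1) that can be solved in polynomial time, at every SNR. The zero estimator has MSE $\gamma^2$, and the nuclear norm gives $O(n)$. No polynomial time convex regularizer improves on the better of these by a polynomial factor.

*Proof:* We reduce planted clique to (III.1). The first step is the standard Gaussianization of [8], [9]. The second is in the spirit of the Bernoulli rotations of [10].

*Step 1: From a graph to a Gaussian matrix.* Let $\omega$ be the largest power of two not exceeding $n^{1/2-\varepsilon/4}$. It divides $k$ and $q$, and $1/\omega\le q/n$ for large $n$. Let $\mu=1/\log n$, and let $\phi_\mu$ be the density of $\mathcal N(\mu,1)$.

Replace each edge by a sample from $\phi_\mu$. Replace each nonedge by a sample from the density proportional to $(2\phi_0-\phi_\mu)_+$, using rejection sampling. For a fair bit, the output differs from $\mathcal N(0,1)$ in total variation by at most
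$$\int(\phi_\mu-2\phi_0)_+\le\mathbb P\Big(\mathcal N(0,1)>\frac{\log2}\mu-\frac\mu2\Big)=o(n^{-2}).$$
For $i<j$, call the output $g_{ij}$ and draw a fresh standard Gaussian $g_{ij}'$. Set
$$W_{ij}=(g_{ij}+g_{ij}')/\sqrt2,\qquad W_{ji}=(g_{ij}-g_{ij}')/\sqrt2,$$
and fill the diagonal with fresh standard Gaussians. Up to total variation $o(1)$, $W$ is standard Gaussian if no clique is planted. If the clique is $V$, then $W$ is an independent standard Gaussian matrix plus
$$\frac\mu{\sqrt2}(\mathbf 1_V\mathbf 1_V^T-I_V),$$
where $I_V$ is the coordinate projection onto $V$.

*Step 2: Spreading the clique.* Using independent uniform permutation matrices, form
$$H=\sum_{i=1}^{k/\omega}\Big(\Pi_i-\frac{\mathbf 1\mathbf 1^T}n\Big),\qquad H'=\sum_{i=1}^{q/\omega}\Big(\Pi_i'-\frac{\mathbf 1\mathbf 1^T}n\Big).$$
By the matrix Bernstein inequality, with probability $1-o(1)$,
$$\|H\|_{\rm op}\|H'\|_{\rm op}\le C\frac{\sqrt{kq}}\omega\log^2n.$$
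Let $h\le\sqrt2\,n^{(1-\varepsilon)/2}$, which is $o(\omega/\log^3n)$. On this event, the linear map
$$\mathcal A(W)=\frac{\sqrt2\,h}{\mu\sqrt{kq}}\,HWH'^T$$
is a contraction. Add independent Gaussian noise with covariance $I-\mathcal A\mathcal A^*$ to $\mathcal A(W)$, and call the result $Y$. Up to total variation $o(1)$, we have $Y=Z$ in the null case, and
$$Y=Z+\frac h{\sqrt{kq}}\,H(\mathbf 1_V\mathbf 1_V^T-I_V)H'^T\tag{IV.2}$$
in the planted case, with $Z$ independent of $(V,H,H')$.

*Step 3: The signal is close to a cluster.* The vector $\nu=\sum_i\Pi_i\mathbf 1_V$ has nonnegative integer entries with sum $k$. Choose a set $S$ of size $k$ containing its support. Counting collisions between the sets $\Pi_iV$ gives
$$\mathbb E\|\nu-\mathbf 1_S\|^2=\mathbb E\sum_j\nu_j(\nu_j-1)\le\Big(\frac k\omega\Big)^2\frac{\omega^2}n=\frac{k^2}n.$$
Since $H\mathbf 1_V=\nu-(k/n)\mathbf 1$, it follows that
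$$\frac1k\,\mathbb E\|H\mathbf 1_V-\mathbf 1_S\|^2\le\frac{4k}n\le\frac{4q}n.$$
In the same way, $q^{-1}\mathbb E\|H'\mathbf 1_V-\mathbf 1_{S'}\|^2\le4q/n$ for a set $S'$ of size $q$. Put $X=\mathbf 1_S\mathbf 1_{S'}^T/\sqrt{kq}$. The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E\Big\|\frac{H\mathbf 1_V\mathbf 1_V^TH'^T}{\sqrt{kq}}-X\Big\|\le8\sqrt{q/n}.$$

For the diagonal term, $\mathbb EH^TH=(k/\omega)(I-\mathbf 1\mathbf 1^T/n)$, and similarly for $H'$. By independence,
$$\frac1{kq}\,\mathbb E\|HI_VH'^T\|^2\le\frac1\omega\le\frac qn.$$
Thus (IV.2) has the form (III.1), with $\Sigma=\mathcal C(k,q)$ and $\beta=9\sqrt{q/n}=o(1)$.

*Step 4: The test.* For (a), apply Theorem 3.1(a) with $h=\sqrt2\gamma$. For (b), apply Theorem 3.1(b) with $h=\min\{\gamma,n^{(1-\varepsilon)/2}\}$ and a uniform cluster $X_1$, for which $\mathbb E|\langle X_1,X\rangle|=kq/n^2=o(1)$. In either case we detect the clique in polynomial time with total error at most $1/4+o(1)$. This contradicts the conjecture. ∎

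**Remark:** All row and column sums of the signal in (IV.2) vanish. Erasing them changes a cluster by a relative amount of order $\sqrt{q/n}$. This is the source of the Lipschitz threshold, and Theorem 5.1 shows that its exponent is sharp.

### B. Lower bound on S&L MSE

**Theorem 4.2 (S&L lower bound):** Let $1\le r\le k\le n$, and suppose $\min\{k^2,rn\}\ge C\log^{18}(nR)$. There is a distribution $\pi$ on unit norm matrices in $\mathcal M(k,r)$ with the following property. For every regularizer of semidefinite size at most $R$ and every $\gamma\ge n$,
$$\inf_{\lambda>0}\|\hat X_\lambda(\gamma X_0+Z)-\gamma X_0\|^2\ge\frac{c\min\{k^2,rn\}}{\log^{16}(nR)}\tag{IV.3}$$
with probability at least $1-C/n^2$ over $X_0\sim\pi$ and $Z$.

The critical case is $k^2=rn$. Adding a signal to independent noise is not quiet there when $r$ is large, because row norms reveal the support. We use a different observation: a $k\times k$ block of a random permutation matrix has about $k^2/n=r$ nonzero entries, and hence rank about $r$. Rotating inside and outside the block preserves this rank and hides the permutation.

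**Lemma 4.3:** Suppose $k^2=rn$ and $10D^2\le k\le n/2$. Let $\pi$ be the law of $UV^T/\sqrt r$, where $U$ and $V$ are independent uniform orthonormal $r$-frames, each supported on a uniform set of $k$ coordinates. Then $\pi$ has a $(CD^{9/4},D)$-quiet planting with strength $ck$.

*Proof: Step 1: Construction.* Let $\Pi_1,\Pi_2,\Pi_3$ be uniform permutation matrices. Let $Q_1,Q_2$ be Haar distributed in the block diagonal group $O(k)\times O(n-k)$, and let $G$ be an $n\times n$ standard Gaussian matrix. All are independent. Set
$$O=\Pi_1Q_1\Pi_2Q_2\Pi_3,\qquad Y=O\,(G^TG)^{1/2}.\tag{IV.4}$$

The number $\xi$ of ones in the leading $k\times k$ block of $\Pi_2$ is hypergeometric with mean $r$. Its mode is $\lfloor(k+1)^2/(n+2)\rfloor=r$, so $\mathbb P(\xi=r)\ge1/n$.

Keep only the leading block of $Q_1\Pi_2Q_2$, apply $\Pi_1$ and $\Pi_3$ as in (IV.4), and divide by $\sqrt r$. Call the result $X$. Conditionally on $\xi=r$, we have $X\sim\pi$ and $\langle O,X\rangle=\sqrt r$.

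By symmetry, $\mathbb E(G^TG)^{1/2}=c_nI$. Here $c_n\ge c\sqrt n$, since $\operatorname{tr}(G^TG)^{1/2}\ge\|G\|^2/\|G\|_{\rm op}$. The pair $(X,Y)$ conditioned on $\xi=r$ therefore has strength at least $c\sqrt{rn}=ck$.

Conditioning multiplies second moments by at most $n$. It remains to show that, without conditioning,
$$\mathbb E\,p(Y)^2\le(Cd)^{9d/2}\|p\|_2^2\tag{IV.5}$$
for every polynomial $p$ of degree $1\le d\le D$.

*Step 2: Reduction to traceless tensors.* If $O$ were Haar distributed in $O(n)$, then $Y$ would be standard Gaussian. Hence $g(O)=\mathbb E_G\,p(O(G^TG)^{1/2})^2$ is a polynomial of degree at most $2d$ with
$$\|g\|_{L^2({\rm Haar})}\le\|p\|_4^2\le3^d\|p\|_2^2.$$

Let $\mathcal H_i\subset(\mathbb R^n)^{\otimes i}$ consist of the tensors whose contractions over all pairs of indices vanish. Its orthogonal complement is spanned by equivariant images of $(\mathbb R^n)^{\otimes(i-2)}$. So every irreducible representation occurring in $g$ occurs in some $\mathcal H_i$ with $i\le2d$, and has dimension at most $n^i$. Schur orthogonality and Cauchy–Schwarz give
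$$|\mathbb Eg(O)|^2\le\|g\|_{L^2({\rm Haar})}^2\sum_{i=0}^{2d}n^i\,\big\|\mathbb EO^{\otimes i}|_{\mathcal H_i}\big\|^2.\tag{IV.6}$$

On $\mathcal H_i$, let $\mathcal S$ be the orthogonal projection onto permutation invariant tensors. Let $\mathcal P$ be the projection onto $O(k)\times O(n-k)$ invariant tensors. By independence,
$$\mathbb EO^{\otimes i}|_{\mathcal H_i}=\mathcal{SPSPS}=(\mathcal{SPS})^2.$$
For odd $i$ we have $\mathcal P=0$, because the block group contains $-I$. Let $i=2j$ with $1\le j\le d$.

*Step 3: The invariant tensors.* Define the orthonormal matrices
$$E_0=\frac I{\sqrt n},\qquad E_1=\frac{I_{[k]}-(k/n)I}{\sqrt{k(1-k/n)}}.$$
Both have operator norm at most $k^{-1/2}$. Apply the first fundamental theorem for orthogonal groups [25] to the two blocks. It shows that the invariant tensors of order $2j$ are spanned by *labelled pairings*: pair the $2j$ indices and place $E_0$ or $E_1$ on each pair.

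These unit tensors are nearly orthogonal. The inner product of two of them is a product of traces, one for each cycle in the union of the two pairings. A cycle with two labels contributes 1 if they agree and 0 otherwise. A cycle with $2t\ge4$ labels contributes at most $k^{-(t-1)}$ in absolute value.

If there are $j-s$ cycles, the inner product is thus at most $k^{-s}$ in absolute value. At most $2s$ pairs of the second pairing lie on long cycles, so at most $4^s$ of its labellings give a nonzero value. For a fixed first pairing, the standard cycle count over second pairings is $\sum a^{s}=\prod_{t<j}(1+2ta)$. Every absolute off-diagonal row sum of the Gram matrix is therefore at most
$$\prod_{t<j}(1+8t/k)-1\le e^{4j^2/k}-1<\tfrac12.$$
Consequently, the squared coefficients of an invariant tensor $v$ sum to at most $2\|v\|^2$.

Suppose in addition that $v\in\mathcal H_{2j}$. A pairing with a label $E_0$ is orthogonal to $\mathcal H_{2j}$. So $v$ is the projection onto $\mathcal H_{2j}$ of the part of its expansion labelled only by $E_1$. There are at most $(2j)^j$ such pairings, and the projection commutes with permutations. Hence
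$$\operatorname{rank}\mathcal P\le(2j)^j,\qquad\|\mathcal Sv\|^2\le2(2j)^j\,\big\|\mathbb E(\Pi E_1\Pi^T)^{\otimes j}\big\|^2\,\|v\|^2,$$
where $\Pi$ is a uniform permutation matrix.

*Step 4: Summation.* The hypergeometric variable $\xi$ satisfies the same Bernstein bound as a binomial with mean $r$. Thus $\mathbb E|\xi-r|^j\le(Cj\sqrt r)^j$. Since $\sqrt r/k=1/\sqrt n$,
$$\big\|\mathbb E(\Pi E_1\Pi^T)^{\otimes j}\big\|^2=\mathbb E\Big(\frac{\xi-r}{k(1-k/n)}\Big)^j\le\Big(\frac{Cj}{\sqrt n}\Big)^j.$$
It follows that $\|\mathcal{SPS}\|_{\rm op}=\|\mathcal{SP}\|_{\rm op}^2\le(Cj^2/\sqrt n)^j$. Therefore
$$n^{2j}\|(\mathcal{SPS})^2\|^2\le n^{2j}(2j)^j\Big(\frac{Cj^2}{\sqrt n}\Big)^{4j}\le(Cj)^{9j}.$$
The powers of $n$ cancel exactly. The sum in (IV.6) is at most $(Cd)^{9d}$, which proves (IV.5). ∎

*Proof of Theorem 4.2:* Put $k_*=\min\{k,\sqrt{rn},n/4\}$ and
$$r'=\lceil k_*^2/n\rceil,\qquad m=\lfloor k_*/r'\rfloor,\qquad k'=r'm,\qquad n'=r'm^2.$$
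We have $m\ge2$. This is clear if $r'=1$, and otherwise $k_*/r'\ge n/(2k_*)\ge2$. It follows that
$$r'\le r,\qquad n'\le n,\qquad k'^2=r'n',\qquad\tfrac18\min\{k,\sqrt{rn}\}\le k'\le\min\{k,n'/2\}.$$

Apply Lemma 4.3 in the leading $n'\times n'$ block, with $D=8L^3$. Fill the other entries of $Y$ with independent standard Gaussians and those of $X$ with zeros. Conditioning on the new entries shows that (III.2) still holds.

Now $\kappa L\le CL^8$. The hypothesis gives $k'\ge CL^9$, which implies both $k'\ge10D^2$ and $\delta\ge\sqrt{\log N}$. Theorem 3.2 applies with $\delta\ge ck'/L^8$. ∎

### C. Upper bounds for convex programs

The $\ell_1$ and nuclear norms have polynomial semidefinite size. Properly tuned, they have risks $O(k^2\log n)$ and $O(rn)$ on $\mathcal M(k,r)$; see [1], or (V.1) below. Hence (IV.3) is tight up to logarithms. The nuclear norm likewise has risk $O(n)$ on clusters.

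Without tractability, convexity costs nothing for clusters. We recall the argument of [6]. Project onto the convex hull of $\gamma\,\mathcal C(k,q)$. The error at a vertex is at most the distance from $Z$ to the normal cone there. By symmetry, that cone has Gaussian measure $1/|\mathcal C(k,q)|$. Concentration bounds the MSE by $C\log|\mathcal C(k,q)|\le Cq\log n$.

## V. Two-step thresholding algorithms

Let $\operatorname{soft}_t$ denote soft thresholding at level $t$, applied to the entries of a vector or the singular values of a matrix. If $\theta$ has sparsity, respectively rank, at most $m$, then for every $w$,
$$\|\operatorname{soft}_t(\theta+w)-\theta\|\le2t\sqrt{2m}+\|\operatorname{soft}_t(w)\|.\tag{V.1}$$
To see this, put $w_1=w-\operatorname{soft}_t(w)$. Then $\operatorname{soft}_t(\theta+w_1)$ has sparsity or rank at most $m$, and it is within $2t$ of $\theta$ in the maximum or operator norm. Nonexpansiveness accounts for $w-w_1$.

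### A. Clusters

**Algorithm 1.** Set $t=6\sqrt{\log n}$.

*Step 1:* Compute $s=\operatorname{soft}_t(Y\mathbf 1/\sqrt n)$ and $a=s/\|s\|$, with $a=0$ if $s=0$.

*Step 2:* Compute $b=\operatorname{soft}_t(Y^Ta)$ and return $ab^T$.

**Theorem 5.1:** Algorithm 1 has risk at most $C(q+kn/q)\log n$ on $\mathcal C(k,q)$. For each $\gamma\le\sqrt n$, a polynomial time variant has the same MSE bound on $\gamma\,\mathcal C(k,q)$ and Lipschitz constant at most $6(\sqrt n/\gamma)\sqrt{n/q}$.

*Proof:* Write $Y=\gamma uv^T+Z$, where $u,v$ are the normalized indicators. Put $\beta=\sqrt{q/n}$ and $g=Z\mathbf 1/\sqrt n$. Then $Y\mathbf 1/\sqrt n=\gamma\beta u+g$. By (V.1), $\mathbb E\|s-\gamma\beta u\|^2\le Ck\log n$. Since $\|a-u\|\le2\|s-\gamma\beta u\|/(\gamma\beta)$,
$$\gamma^2\,\mathbb E\|a-u\|^2\le C(kn/q)\log n.$$

The vector $a$ depends on $Z$ only through $g$, and $Z-g\mathbf 1^T/\sqrt n$ is independent of $g$. Each entry of $Z^Ta$ is therefore a conditionally centered Gaussian of variance at most 1, plus a term bounded by $\max_i|g_i|$. It follows that $\mathbb E\|\operatorname{soft}_t(Z^Ta)\|^2\le C$. Applying (V.1) again,
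$$\mathbb E\|b-\gamma\langle u,a\rangle v\|^2\le Cq\log n.$$
The first claim follows from
$$\|ab^T-\gamma uv^T\|\le\|b-\gamma\langle u,a\rangle v\|+2\gamma\|a-u\|.$$

For the variant, let $a$ be the projection of $s/(\gamma\beta)$ onto the unit ball. In Step 2, first project $Y$ onto $\{\|\cdot\|_{\rm op}\le4\sqrt n\}$, and afterwards project $b$ onto the ball of radius $\gamma$. The projection of $Y$ is inactive except with probability $e^{-n/2}$, and the error never exceeds $2\gamma$. The other two projections do not increase the distances to $u$ and to $\gamma\langle u,a\rangle v$. The MSE bound is unchanged.

The Lipschitz constants of $a$ and $b$ are at most $1/(\gamma\beta)$ and $1+4\sqrt n/(\gamma\beta)$. That of $ab^T$ is then at most $1/\beta+1+4\sqrt n/(\gamma\beta)\le6\sqrt n/(\gamma\beta)$. ∎

### B. S&L matrices

The next algorithm is the one proposed in [1], where it was analyzed for rank one at high SNR.

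**Algorithm 2.**

*Step 1:* Select the $k$ rows and the $k$ columns of $Y$ with the largest norms. Set all entries outside this submatrix to zero.

*Step 2:* Soft threshold the singular values at $t=2.01\sqrt k$.

**Theorem 5.2:** Algorithm 2 has risk at most $Ck(r+\sqrt{n\log n})$ on $\mathcal M(k,r)$.

*Proof:* Let $x_i,z_i$ be the rows of $X_0,Z$. Define
$$A=\max_i\big|\|z_i\|^2-n\big|,\qquad B=\max_{x_i\ne0}\frac{|\langle z_i,x_i\rangle|}{\|x_i\|}.$$
Then $\mathbb EA\le C\sqrt{n\log n}$ and $\mathbb EB^2\le C\log n$.

If a nonzero row $x_i$ is discarded, some row of pure noise was selected. Comparing their norms gives $\|x_i\|^2-2B\|x_i\|\le2A$, so $\|x_i\|^2\le4A+4B^2$. The same argument applies to columns. The discarded part of $X_0$ thus has expected squared norm at most $Ck\sqrt{n\log n}$, regardless of the size of $X_0$.

The retained part has rank at most $r$. By (V.1), the error on it is at most
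$$C\sqrt{kr}+\max_{|S|=|S'|=k}\|\operatorname{soft}_t(Z_{S,S'})\|.$$
Each term in the maximum is 1-Lipschitz in $Z$. It is bounded by $\sqrt k\,(\|Z_{S,S'}\|_{\rm op}-2\sqrt k)_+$, so its mean is at most $C\sqrt k$. There are at most $n^{2k}$ terms. By concentration, the expected square of the maximum is at most $Ck\log n$. ∎

### C. Combining the bounds

The minimax risk on clusters is at least $cq\log(n/q)$ under (IV.1). This is the standard bound from Fano's inequality and a Varshamov–Gilbert packing of the column sets. The minimax risk on $\mathcal M(k,r)$ is at least $kr$, since the model contains a subspace of that dimension. We obtain the following.

**Corollary 5.3 (Separations):**

(a) Let $k$ and $q$ be the smallest powers of two that are at least $n^{1/2}$ and $n^{3/4}$. Algorithm 1 attains the minimax risk $\Theta(n^{3/4}\log n)$ on $\mathcal C(k,q)$. Assume the planted clique conjecture and fix $\varepsilon>0$. Every polynomial time estimator with Lipschitz constant at most $cn^{1/8}$ has risk at least $n^{1-\varepsilon}$ for infinitely many $n$. This includes every polynomial time program (I.1).

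(b) Let $k=\lceil n^{3/4}\rceil$ and $r=\lceil\sqrt{n\log n}\rceil$. Algorithm 2 attains the minimax risk $\Theta(n^{5/4}\sqrt{\log n})$ on $\mathcal M(k,r)$. Every regularizer of polynomial semidefinite size has risk $\Omega(n^{3/2}/\log^{16}n)$. Even at size $\exp(n^{1/100})$, the risk is $\Omega(n^{1.34})$.

## VI. Conclusions and Discussion

The limitation found in [1] cannot be removed by a better choice of tractable penalty. It persists on models that have no gap between statistics and computation, under the same worst case over the SNR that [1] uses to assess convex programs.

### A. Accuracy, speed and stability

Consider the clusters of Corollary 5.3(a) at $\gamma^2=n^{1-\varepsilon}$, with $\varepsilon$ small. Algorithm 1 is fast and accurate. Projection onto the convex hull is accurate and nonexpansive. The nuclear norm program is nonexpansive and fast. Under the planted clique conjecture, no estimator has all three properties. Theorems 4.1 and 5.1 show that a fast and accurate estimator needs Lipschitz constant at least $cn^{1/8}$, and that $Cn^{1/8+\varepsilon/2}$ suffices. The conclusion also applies to learned denoisers that are constrained to be nonexpansive.

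### B. Open questions

Theorem 4.2 covers semidefinite regularizers only. Extending it to all polynomial time regularizers under a standard conjecture remains open. Its bound is proved for $\gamma\ge n$, which determines the risk but not the MSE at lower SNR. We have not optimized its logarithmic factors.
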